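# Rigidity and edge fluctuations of stationary covariance spectra in discrete-time Gaussian recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variances of the principal components of a noise-driven linear recurrent network are the eigenvalues of its stationary covariance. For discrete-time dynamics with $N$ neurons, independent real Gaussian weights and a fixed gain below one, Zavatone-Veth proved that the empirical distribution of these eigenvalues converges, and found a functional equation for the limit. Here we resolve the same model down to individual eigenvalues. With probability tending to one, every eigenvalue lies within $N^\varepsilon$ level spacings of its predicted position. The largest eigenvalues have Tracy–Widom fluctuations, and the smallest follows Edelman's hard-edge law. The main step shows that the whole spectrum is close in total variation to that of a sample covariance matrix whose population is chosen self-consistently. We also show that convergence of the empirical distribution, in probability, needs only i.i.d. weights with mean zero and finite variance.

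## I. Introduction

We study $N$ linear neurons driven by independent standard Gaussian noise,

$$
x_{t+1}=Jx_t+z_t .
$$

Except in Theorem 3, $J$ is a real Ginibre matrix, with independent $\mathcal N(0,g/N)$ entries. The gain $0<g<1$ is fixed throughout. When $J$ is stable, meaning that its spectral radius is below one, the stationary covariance is

$$
\Sigma=\sum_{k\ge0}J^k(J^\top)^k,\qquad \Sigma=I+J\Sigma J^\top .
$$

Its eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ provide a null model for principal component analysis of neural activity [1,2]. To use such a model at finite $N$, one needs to know how far each eigenvalue can stray from its typical value.

The closest earlier work is that of Zavatone-Veth [1]. It shows that, almost surely, the empirical spectral distribution $\mu_\Sigma$ converges to a law $\mu$ with compact support in $[1,\infty)$, and that $\lambda_1\to\lambda_+:=\max\operatorname{supp}\mu$. The law is characterized by

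$$
(1-z)F(z)=F(gzF(z)),\qquad F(z)=\int\frac{d\mu(x)}{1-zx}. \tag{1}
$$

That work gives no rate of convergence or fluctuation law, and it locates $\lambda_+$ under the assumption that the edge is regular. Feng [3] has since found the near-critical spectral profile of the continuous-time model for bounded i.i.d. weights, on a scale containing many eigenvalues. Recursions in which the weights are redrawn at every step lead to free and matrix perpetuities [4,5].

Individual eigenvalues are well understood for sample covariance matrices $WXW^\top$ with deterministic $X$ [6–8]. Those results do not apply directly to $J\Sigma J^\top$, because both the eigenvalues and the eigenvectors of $\Sigma$ depend on $J$.

Our main result overcomes this dependence. For a probability measure $\nu$, let $q_\nu(a)$, $0\le a\le1$, be its decreasing quantile function. Let $d_1$ and $d_\infty$ be the $L^1$ and $L^\infty$ distances between quantile functions, so that $d_1$ is the Wasserstein distance. Put

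$$
\gamma_i=q_\mu\Big(\frac{i-1/2}{N}\Big),\qquad \ell_i=N^{-5/3}\,i^{-1/3}\,(N+1-i).
$$

By part (a) below, $\ell_i$ is comparable to the level spacing at $\gamma_i$. It has order $N^{-2/3}$ at the top of the spectrum, $N^{-1}$ in the bulk, and $N^{-2}$ at the bottom.

**Theorem 1.** *Let $J$ be real Ginibre, and fix $0<g<1$ and $\varepsilon>0$.*

*(a) The support of $\mu$ is $[1,\lambda_+]$, on which its density is comparable to $\sqrt{(\lambda_+-s)/(s-1)}$. There is a unique $u_+>\lambda_+$ such that $\int x^2(u_+-x)^{-2}d\mu(x)=1$, and $\lambda_+=1+gu_+F(1/u_+)$.*

*(b) With probability tending to one,*

$$
|\lambda_i-\gamma_i|\le N^\varepsilon\ell_i\quad\text{for all }1\le i\le N,
$$

*and the Kolmogorov distance between $\mu_\Sigma$ and $\mu$ is at most $N^{-1+\varepsilon}$.*

*(c) Let $a_+^3=g^3u_+^4\int x^2(u_+-x)^{-3}d\mu(x)$. For each fixed $k$, the vector*

$$
\big(N^{2/3}(\lambda_i-\lambda_+)/a_+\big)_{i\le k}
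$$

*converges in distribution to the joint GOE Tracy–Widom law.*

*(d) Let $m_{-1}=\int x^{-1}d\mu(x)$. For every $t\ge0$,*

$$
\Pr\big[m_{-1}N^2(\lambda_N-1)/g>t\big]\to e^{-t/2-\sqrt t}.
$$

*(e) Almost surely, $d_1(\mu_\Sigma,\mu)\le N^{-1+\varepsilon}$ for all large $N$.*

The rates in (b) and (e) are optimal up to the factor $N^\varepsilon$, since a measure with $N$ atoms is at distance at least of order $1/N$ from $\mu$ in either metric.

Theorem 1 rests on a comparison with a simpler model. Let $W$ have the same law as $J$. For $x\in(0,\infty)^N$, let $\Phi(x)$ be the decreasingly ordered spectrum of $I+W\operatorname{diag}(x)W^\top$.

**Theorem 2.** *Let $J$ and $W$ be real Ginibre with fixed $0<g<1$. With probability tending to one, $\Phi$ has a unique fixed point $\hat\lambda$. The total variation distance between the laws of $(\lambda_1,\dots,\lambda_N)$ and $(\hat\lambda_1,\dots,\hat\lambda_N)$ tends to zero.*

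Both vectors may be defined arbitrarily on the exceptional events. Our last result removes the Gaussian assumption from the limiting law.

**Theorem 3.** *Let $J_{ij}=\sqrt{g/N}\,\xi_{ij}$ with fixed $0<g<1$, where the $\xi_{ij}$ are independent copies of a real random variable of mean zero and variance one. Then $J$ is stable with probability tending to one, and $\mu_\Sigma\to\mu$ weakly in probability.*

Section II analyzes $\mu$. Section III proves (b)–(d) for $\hat\lambda$, and Section IV proves Theorem 2, which transfers them to $\lambda$. The supporting estimates, part (e) and Theorem 3 are proved in the appendices.

An event holds *with overwhelming probability* if its complement has probability $O(N^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\varepsilon>0$ we have $|X|\le N^\varepsilon Y$ with overwhelming probability. Constants $c,C>0$ do not depend on $N$.

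## II. Spectral edges of the limiting distribution

For a probability measure $\nu$ with compact support in $(0,\infty)$, let $G_\nu(s)=\int(s-x)^{-1}d\nu(x)$ and

$$
h_\nu(\omega)=1+g\omega^2G_\nu(\omega)=1+g\Big(\omega+\int x\,d\nu+\int\frac{x^2\,d\nu}{\omega-x}\Big).
$$

Up to an affine map, this is the function that Biane [9] analyzed for free convolution with a semicircle. Define

$$
v_\nu(u)=\inf\Big\{v\ge0:\int\frac{x^2\,d\nu}{(u-x)^2+v^2}\le1\Big\},\qquad
\mathcal U_\nu=\{v_\nu>0\}=\Big\{u:\int\frac{x^2\,d\nu}{(u-x)^2}>1\Big\}.
$$

By [9], $v_\nu$ is continuous, and $h_\nu$ extends to a homeomorphism from $\{u+iy:y\ge v_\nu(u)\}$ onto the closed upper half-plane, conformal in the interior. Call its inverse $\omega_\nu$. The boundary map $\psi_\nu(u)=h_\nu(u+iv_\nu(u))$ is an increasing homeomorphism of $\mathbb R$, with $\psi_\nu(0)=1$.

Let $\mathcal M\nu$ be the Marchenko–Pastur law of $I+WXW^\top$ when $X$ has spectral distribution $\nu$. Its defining equation [10] reads $G_{\mathcal M\nu}=1/(g\omega_\nu)$. Thus $\mathcal M\nu$ has the continuous density

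$$
\frac{\operatorname{Im}\omega_\nu(s)}{\pi g|\omega_\nu(s)|^2}\qquad(s\ne1), \tag{2}
$$

which is positive exactly on $\psi_\nu(\mathcal U_\nu)$. There is no atom at $1$, because

$$
h_\nu(\omega)=1-g\omega^2\int x^{-1}d\nu+O(\omega^3). \tag{3}
$$

With $z=1/s$, equation (1) becomes $s=h_\mu(1/(gG_\mu(s)))$ for large $s$. Hence $\mathcal M\mu=\mu$. We drop the subscript when $\nu=\mu$.

*Proof of Theorem 1(a).* The set $\mathcal U$ is open and bounded. Since $\operatorname{supp}\mu\subset[1,\infty)$, we have $(0,2)\subset\mathcal U\subset(0,\infty)$. The integral defining $\mathcal U$ diverges wherever $\mu$ has positive continuous density, so $\psi(\mathcal U)\subset\mathcal U$.

Let $u>0$ lie outside $\mathcal U$. Then $u'=\psi^{-1}(u)$ is also positive and outside $\mathcal U$, so $G(u+i0)=1/(gu')$. Substituting this into $h$ gives $\psi(u)=1+u^2/u'$. Therefore

$$
u>0,\quad u\notin\mathcal U,\quad\psi(u)\le u\quad\Longrightarrow\quad u'\ge\frac{u^2}{u-1}>u+1. \tag{4}
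$$

In this case $\psi(u)<\psi(u')=u$, and $u'$ again satisfies the hypotheses of (4).

Put $u_+=\sup\mathcal U$, so that $\lambda_+=\psi(u_+)\le u_+$. By (4), the inequality is strict. The integral $\int x^2(u-x)^{-2}d\mu$ is continuous and strictly decreasing for $u>\lambda_+$. It therefore equals one there only at $u_+$, and $[\lambda_+,u_+)\subset\mathcal U$. Also $\lambda_+=h(u_+)=1+gu_+F(1/u_+)$.

Let $(0,u_0)$ be the first component of $\mathcal U$. The interval $(1,\psi(u_0))$ lies in $\mathcal U$ and meets $(0,2)$, so $\psi(u_0)\le u_0$. By (4), the orbit $\psi^{-n}(u_0)$ avoids $\mathcal U$ and increases to infinity. If $u_0<u_+$, its last point below $u_+$ would lie in $[\psi(u_+),u_+)\subset\mathcal U$, a contradiction. Thus $\mathcal U=(0,u_+)$ and $\operatorname{supp}\mu=[1,\lambda_+]$.

Finally, $h$ is analytic near $u_+$, with $h'(u_+)=0$ and $h''(u_+)=2g\int x^2(u_+-x)^{-3}d\mu>0$. Together with (2) and (3), this gives the stated behavior at both edges. ∎

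The point $1/u_+$ is the critical point $w_+$ of [1], so the regularity assumed there always holds. Part (a) also gives

$$
\gamma_i-\gamma_{i+1}\asymp\ell_i,\qquad \frac{\gamma_i-1}{N}\le C\ell_i,\qquad \sum_i\ell_i\le C,\qquad\sum_i\ell_i^2\le\frac CN. \tag{5}
$$

We next show that this picture is stable under small changes of the population.

**Lemma 1.** *There is $\delta_0>0$ such that the following hold uniformly over $\nu$ with $d_\infty(\nu,\mu)\le\delta_0$. The law $\mathcal M\nu$ is supported on one interval $[1,\lambda_+^\nu]$, with density comparable to $\sqrt{(\lambda_+^\nu-s)/(s-1)}$. Moreover,*

$$
|\omega_\nu(s)-x|\ge c\qquad\text{for }\operatorname{Im}s\ge0,\ x\in[1-\delta_0,\lambda_++\delta_0], \tag{6}
$$

$$
|q_{\mathcal M\nu}(a)-q_\mu(a)|\le C\,d_1(\nu,\mu)\,(q_\mu(a)-1)\qquad\text{for }0\le a\le1. \tag{7}
$$

*Proof.* On any compact subset of $(0,u_+)$, there is $c>0$ with $\int x^2[(u-x)^2+c^2]^{-1}d\mu>1$. By compactness this persists for $\nu$ when $\delta_0$ is small, so $v_\nu>c$ on that subset. Applying this to $[1/2,(\lambda_++u_+)/2]$ proves (6).

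To the left of this interval, $(0,1/2]\subset\mathcal U_\nu$ because $|u-x|<x$. To its right, the integral defining $\mathcal U_\nu$ is decreasing. Thus $\mathcal U_\nu$ is one interval. Near $0$ and $u_+$, the function $h_\nu$ is a small analytic perturbation of $h$, so its two critical points remain uniformly nondegenerate. The density bounds follow from (2).

For (7), we use the identity

$$
\int\log(s-y)\,d\mathcal M\nu(y)=\frac{s-1}{g\omega}+\int\log(\omega-x)\,d\nu(x)+\log g-1,\qquad\omega=\omega_\nu(s).
$$

The right side is stationary in $\omega$. Hence both sides have $s$-derivative $1/(g\omega)$, and their difference vanishes at infinity. At $s=q_{\mathcal M\nu}(a)$ with $0<a<1$, the imaginary part of the left side is $\pi a$.

Let $\nu_t$ have quantile function $x_t=(1-t)q_\mu+tq_\nu$, and put $s_t=q_{\mathcal M\nu_t}(a)$. The corresponding $\omega$ is nonreal and satisfies $\int x^2|\omega-x|^{-2}d\nu_t=1$. Therefore $h_{\nu_t}'(\omega)=g[1-\int x^2(\omega-x)^{-2}d\nu_t]\ne0$, and we may differentiate implicitly at fixed $a$. This gives the first of the formulas

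$$
\dot s_t=g|\omega|^2\int_0^1\frac{\dot x_t(b)\,db}{|\omega-x_t(b)|^2},\qquad
s_t-1=g|\omega|^2\int_0^1\frac{x_t(b)\,db}{|\omega-x_t(b)|^2}.
$$

The second follows from the imaginary part of $(s_t-1)/\omega=g\omega G_{\nu_t}(\omega)$. Since $c\le|\omega-x_t|\le C$, we get $|\dot s_t|\le Cd_1(\nu,\mu)(s_t-1)$. Integration in $t$ proves (7), and the endpoints $a=0,1$ follow by continuity. ∎

## III. A self-consistent sample covariance matrix

We use two published results. Let $x\in(0,\infty)^N$ be deterministic, with empirical distribution $\nu$ and $\max_i|x_i-\gamma_i|\to0$. Lemma 1 verifies the regularity conditions of Knowles and Yin [6, Definition 2.7] for the upper edge and the bulk.

The first result is rigidity:

$$
\Big|\Phi_i(x)-q_{\mathcal M\nu}\Big(\frac{i-1/2}N\Big)\Big|\prec\ell_i\quad\text{uniformly in }i. \tag{8}
$$

For $i\le N/2$ this is [6, Theorems 3.12 and 3.14]. For $i>N/2$ it is the hard-edge estimate of Alt, Erdős and Krüger [7, Theorem 2.7(iii)]. That estimate applies because $W\operatorname{diag}(x)^{1/2}$ is square, with independent centered Gaussian entries of variances comparable to $1/N$.

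The second result is edge universality ([8] and [6, Corollary 3.19(i)]):

$$
\big(N^{2/3}(\Phi_i(x)-\lambda_+^\nu)/a_+^\nu\big)_{i\le k}\ \Rightarrow\ \text{the joint GOE Tracy–Widom law}. \tag{9}
$$

Here $(a_+^\nu)^3=g^2u^4h_\nu''(u)/2$, evaluated at $u=\sup\mathcal U_\nu$. By the proof of Lemma 1, $a_+^\nu\to a_+$.

The population $\hat\lambda$ is random, but monotonicity lets us trap it between two deterministic populations.

**Proposition 1.** *The map $\Phi$ has at most one fixed point. With overwhelming probability it has one, and $|\hat\lambda_i-\gamma_i|\prec\ell_i$ uniformly in $i$. Parts (b)–(d) of Theorem 1 hold for $\hat\lambda$.*

*Proof.* Inequalities between vectors are meant coordinatewise. The map $\Phi$ is continuous and increasing, and $\Phi(tx)=t\Phi(x)-(t-1)\mathbf 1$. If $x\ne y$ were fixed points, we could assume $t=\max_i x_i/y_i>1$. Then $x\le\Phi(ty)=ty-(t-1)\mathbf 1$, contradicting the definition of $t$.

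Fix a small $\varepsilon>0$ and set

$$
y^\pm=\gamma\pm N^\varepsilon\ell,\qquad\theta=N^{-1+2\varepsilon},\qquad x^\pm=(1\pm\theta)y^\pm .
$$

The empirical distributions of $y^\pm$ are within $CN^{-1+\varepsilon}$ of $\mu$ in $d_1$. By (7) and (8), with overwhelming probability,

$$
|\Phi_i(y^\pm)-\gamma_i|\le N^\varepsilon\ell_i+CN^{-1+\varepsilon}(\gamma_i-1). \tag{10}
$$

For large $N$, it follows that

$$
\Phi(x^+)\le(1+\theta)(y^++CN^{-1+\varepsilon}\mathbf 1)-\theta\mathbf 1\le x^+,
$$

and similarly $\Phi(x^-)\ge x^-$. So $\Phi$ maps the box $[x^-,x^+]$ into itself and has a fixed point there. This fixed point lies between $\Phi(x^-)$ and $\Phi(x^+)$, that is,

$$
(1-\theta)(\Phi_i(y^-)-1)\le\hat\lambda_i-1\le(1+\theta)(\Phi_i(y^+)-1). \tag{11}
$$

Combining (5), (10) and (11) gives $|\hat\lambda_i-\gamma_i|\le CN^{2\varepsilon}\ell_i$. Since $\varepsilon$ is arbitrary, this proves rigidity. The density bounds in part (a) turn it into a Kolmogorov distance of order $O_\prec(1/N)$.

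For (c), apply (9) to $y^\pm$. By (7), their upper edges are $\lambda_++O(N^{-1+\varepsilon})$, and $\theta=o(N^{-2/3})$. The joint distribution functions of both bounds in (11) thus have the same limit after rescaling, and so does that of $\hat\lambda$.

For (d), let $\Gamma=\operatorname{diag}(\gamma)$. Since $\hat\lambda_i/\gamma_i\to1$ uniformly, monotonicity gives $\hat\lambda_N-1=(1+o(1))\|(W\Gamma W^\top)^{-1}\|^{-1}$. Take a singular value decomposition $W=O_1DO_2^\top$, with $O_2$ Haar distributed and independent of $D$. Write

$$
O_2^\top\Gamma^{-1}O_2=(N^{-1}\operatorname{tr}\Gamma^{-1})I+E .
$$

Each entry of $E$ has second moment $O(1/N)$, so

$$
\mathbb E\big[\|D^{-1}ED^{-1}\|_F^2\mid D\big]\le CN^{-1}\|W^{-1}\|_F^4 .
$$

The variable $N^{-2}\|W^{-1}\|_F^2$ is tight. Indeed, for an independent uniform unit vector $e$, the variable $\|W^{-1}e\|^2$ has the law of $N/(g\chi_1^2)$. Conditionally on $W$, it exceeds $\|W^{-1}\|_F^2/(2N)$ with probability at least $c$, by the Paley–Zygmund inequality.

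It follows that $N^{-2}\big(\|(W\Gamma W^\top)^{-1}\|-m_{-1}\|W^{-1}\|^2\big)\to0$ in probability. Edelman's theorem [11] states that $\Pr[N^2\|W^{-1}\|^{-2}/g>t]\to e^{-t/2-\sqrt t}$, which gives (d). ∎

## IV. Derivation of the equivalence in total variation

### A. Exact densities at finite size

We put both models in the same coordinates. For $\lambda_1>\dots>\lambda_N>1$ and $U\in O(N)$, define

$$
\Lambda=\operatorname{diag}(\lambda),\qquad B=(\Lambda-I)^{1/2}U\Lambda^{-1/2},\qquad P_{ij}=B_{ij}^2,
$$

and put $t_k=\operatorname{tr}B^k$ and $p_k=\operatorname{tr}P^k$. Parametrizations of stable matrices of this kind are known in time-series analysis [12,13].

We have $B\Lambda B^\top=\Lambda-I$, whose diagonal reads

$$
P\lambda=\lambda-\mathbf 1. \tag{12}
$$

So both $B$ and $P$ are stable. If $z_1,\dots,z_N$ are the eigenvalues of $B$, then

$$
Z:=\prod_{i\le j}(1-z_iz_j)=\exp\Big(-\sum_{k\ge1}\frac{t_k^2+t_{2k}}{2k}\Big),\qquad
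\det(I-P)=\exp\Big(-\sum_{k\ge1}\frac{p_k}k\Big)\le1. \tag{13}
$$

**Lemma 2.** *For a suitable constant $c_N$, set*

$$
d\Pi=c_N\prod_{i<j}(\lambda_i-\lambda_j)\prod_i(\lambda_i-1)^{-1/2}\lambda_i^{-N/2}\;e^{-N\|B\|_F^2/(2g)}\,d\lambda\,dU,
$$

$$
d\mathbb P=Z\,d\Pi,\qquad d\mathbb Q=\det(I-P)\,d\Pi,
$$

*where $dU$ is Haar measure. Let $O$ be an independent Haar orthogonal matrix.*

*Under $\mathbb P$, the matrix $J=OBO^\top$ has the Ginibre law restricted to stable matrices, and $\Sigma=O\Lambda O^\top$. Under $\mathbb Q$, the matrix $W=OB$ has the Ginibre law restricted to matrices for which $\Phi$ has a fixed point, and $\hat\lambda=\lambda$.*

*Proof.* By the singular value decomposition, Lebesgue measure on matrices $Y$ is the image of a constant multiple of

$$
\prod_{i<j}(\lambda_i-\lambda_j)\prod_i(\lambda_i-1)^{-1/2}\,d\lambda\,dO\,dU
$$

under $Y=O(\Lambda-I)^{1/2}U$. By invariance of Haar measure, the same holds under $Y=O(\Lambda-I)^{1/2}UO^\top$.

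For the first model, put $\Sigma=I+YY^\top$ and $S=\Sigma^{1/2}$. The map $Y\mapsto J=YS^{-1}$ is a bijection onto the stable matrices, with inverse $J\mapsto J\Sigma(J)^{1/2}$. Its differential satisfies

$$
\dot JS=\dot Y-J\dot S=(1-\beta\alpha)\dot Y,
$$

where $\alpha:\dot Y\mapsto\dot\Sigma=\dot YY^\top+Y\dot Y^\top$ and $\beta:\dot\Sigma\mapsto J\dot S$. In the opposite order,

$$
\alpha\beta(\dot\Sigma)=J(\dot SS+S\dot S)J^\top=J\dot\Sigma J^\top .
$$

On symmetric matrices this map has eigenvalues $z_iz_j$, $i\le j$. Since $\det(1-\beta\alpha)=\det(1-\alpha\beta)$, the Jacobian is $(\det\Lambda)^{-N/2}Z$. The second parametrization of $Y$ gives $J=OBO^\top$.

For the second model, let $\Lambda$ be the ordered spectrum of $I+YY^\top$. By uniqueness of the fixed point, $Y\mapsto W=Y\Lambda^{-1/2}$ is a bijection onto the matrices for which one exists. It is locally Lipschitz, and smooth outside the null set where eigenvalues coincide. Now $\dot W\Lambda^{1/2}=(1-\beta\alpha)\dot Y$, with

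$$
\alpha:\dot Y\mapsto\dot\lambda=\operatorname{diag}\big(O^\top(\dot YY^\top+Y\dot Y^\top)O\big),\qquad
\beta:\dot\lambda\mapsto\tfrac12Y\Lambda^{-1}\dot\Lambda .
$$

The first parametrization of $Y$ gives $W=OB$ and $O^\top Y=B\Lambda^{1/2}$. Therefore $\alpha\beta(\dot\lambda)=\operatorname{diag}(B\dot\Lambda B^\top)=P\dot\lambda$, and the Jacobian is $(\det\Lambda)^{-N/2}\det(I-P)$.

The Gaussian weights agree, since $\|J\|_F=\|W\|_F=\|B\|_F$. ∎

Both $\mathbb P$ and $\mathbb Q$ have mass at most one and tending to one. It remains to compare the two determinants in (13).

### B. Limits of the two determinants

Let $\kappa_k=g^k/(1-g^k)$. Let $\tau_1,\tau_2,\dots$ be independent Gaussian variables, where $\tau_k$ has variance $k\kappa_k$, mean zero for odd $k$, and mean $\kappa_{k/2}$ for even $k$. The following is proved in Appendices A and B.

**Lemma 3.** *Under $\mathbb Q$, $p_k\to\kappa_k$ in probability for each $k$. Suppose the events $\mathcal E_N$ depend only on $\lambda$ and satisfy $\liminf\mathbb Q(\mathcal E_N)>0$. Then, under $\mathbb Q(\,\cdot\mid\mathcal E_N)$, we have $(t_1,\dots,t_n)\Rightarrow(\tau_1,\dots,\tau_n)$ for each $n$.*

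To sum the series for $\log Z$, we need a bound that is uniform in $k$. We obtain it under $\mathbb P$ and then transfer it. The input is the following theorem of Bordenave, Chafaï and García-Zelada [14, Theorem 1.2].

> **(CP)** Under the assumptions of Theorem 3, $\chi_N(w)=\det(I-wJ)$ converges in law, locally uniformly on $|w|<g^{-1/2}$, to a random holomorphic function without zeros.

Put $L=\lambda_++1$, $\rho=\sqrt{1-1/L}$ and $\mathcal L=\{\lambda_1\le L\}$. By [1] and Proposition 1, $\mathcal L$ has probability tending to one under both measures. On $\mathcal L$ we have $J\Sigma J^\top\preceq\rho^2\Sigma$ and $I\preceq\Sigma\preceq LI$, so

$$
\|J^k\|\le\sqrt L\,\rho^k\quad\text{for all }k\ge0. \tag{14}
$$

**Lemma 4.** *Fix $1<r<\min(\rho^{-1},g^{-1/2})$. Then $T=\sup_kr^k|t_k|$ is tight under $\mathbb Q$.*

*Proof.* Under $\mathbb P$ we have $t_k=\operatorname{tr}J^k$ and $\sum_kt_kw^k=-w\chi_N'(w)/\chi_N(w)$. By (CP) and Cauchy's estimate, $T$ is tight under $\mathbb P$.

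For $J,J'\in\mathcal L$, telescoping and (14) give

$$
|\operatorname{tr}J^k-\operatorname{tr}J'^k|\le kL\rho^{k-1}\sqrt N\,\|J-J'\|_F .
$$

Thus $T$ agrees on $\mathcal L$ with a $C\sqrt N$-Lipschitz function on all matrices, whose median is bounded. Gaussian concentration yields $\mathbb E_{\mathbb P}[e^{c_0T^2};\mathcal L]\le C$ for some $c_0>0$.

We have $|t_k|\le r^{-k}T$. By (13), we can therefore choose $n$, independently of $M$, such that $-\log Z\le C_M+c_0T^2/2$ whenever $\max_{k\le n}|t_k|\le M$. Since $d\mathbb Q\le Z^{-1}d\mathbb P$,

$$
\mathbb Q\Big(T>y,\ \max_{k\le n}|t_k|\le M,\ \mathcal L\Big)\le C_M'e^{-c_0y^2/2}.
$$

By Lemma 3, $t_1,\dots,t_n$ are tight under $\mathbb Q$. Taking $M$ large and then $y$ large proves the claim. ∎

*Proof of Theorem 2.* Let $\mathcal E_N$ depend only on $\lambda$, and suppose that $\mathbb Q(\mathcal E_N)\to a>0$ along a subsequence. By Lemmas 3 and 4, conditionally on $\mathcal E_N$,

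$$
Z\Rightarrow Z_\infty=\prod_{k\text{ odd}}e^{-\tau_k^2/(2k)}\prod_{k\text{ even}}e^{-(\tau_k^2+2\tau_k)/(2k)}.
$$

A factor with odd $k$ has expectation $(1+\kappa_k)^{-1/2}$. A factor with $k=2l$ has expectation

$$
(1+\kappa_{2l})^{-1/2}\exp\Big[\frac1{4l}\Big(1-\frac{(1+\kappa_l)^2}{1+\kappa_{2l}}\Big)\Big]=(1+\kappa_{2l})^{-1/2}e^{-\kappa_l/(2l)},
$$

because $(1+\kappa_l)^2/(1+\kappa_{2l})=1+2\kappa_l$. By Jensen's inequality, the product of the factors with $k>n$ has expectation at least $1-o(1)$ as $n\to\infty$. Expanding the geometric series gives

$$
\prod_k(1+\kappa_k)^{-1}=\prod_k(1-g^k)=\exp\Big(-\sum_k\frac{\kappa_k}k\Big).
$$

By independence, we conclude that $\mathbb EZ_\infty\ge\exp(-\sum_k\kappa_k/k)$.

Since every $p_k$ is nonnegative, for each fixed $n$,

$$
\mathbb P(\mathcal E_N)=\mathbb E_{\mathbb Q}\Big[\frac Z{\det(I-P)};\mathcal E_N\Big]\ge\mathbb E_{\mathbb Q}\Big[Z\,e^{\sum_{k\le n}p_k/k};\mathcal E_N\Big].
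$$

Apply Fatou's lemma for convergence in distribution, and then let $n\to\infty$. The two constants cancel, leaving $\liminf\mathbb P(\mathcal E_N)\ge a$.

Hence $\sup_{\mathcal E}[\mathbb Q(\mathcal E)-\mathbb P(\mathcal E)]\to0$, where the supremum is over events depending on $\lambda$. Taking complements gives the reverse bound, since both total masses tend to one. ∎

Parts (b)–(d) of Theorem 1 now follow from Proposition 1.

## V. Discussion

For Gaussian weights at fixed gain, we have located every stationary variance to nearly its level spacing and found the limit laws at both ends of the spectrum. All the constants are determined by the solution of (1). In particular, Theorem 1(c) gives an asymptotic null distribution for the leading population variance.

The results also bear on a question raised in [1], about the relation between Lyapunov equations with fixed weights and perpetuities with redrawn weights. The identity $\mathcal M\mu=\mu$ says that $\mu$ is the law of a free perpetuity in the sense of [4]. Theorem 2 is a finite-size counterpart. The dependence of $J$ on the eigenvectors of $\Sigma$ can be discarded at a vanishing cost in total variation, leaving only the feedback through the eigenvalues.

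Several questions remain open. Our constants are not uniform as $g\uparrow1$, and we do not identify the gap statistics in the bulk. Theorems 1 and 2 use Gaussian weights, whereas Theorem 3 concerns only the limiting distribution. We also do not treat continuous time, where the leak term makes the Gaussian weight depend on more than $\|B\|_F$.

## Appendix A: Eigenvector overlaps

In Appendices A and B we work under $\mathbb Q$, so $\lambda=\hat\lambda$. Let $o_i$ be the eigenvectors of $I+W\Lambda W^\top$ and $w_j$ the columns of $W$, so that $B_{ij}=o_i^\top w_j$. Standard Gaussian bounds give $\|B\|=\|W\|\le3$ with overwhelming probability, and

$$
\sum_iP_{ij}=\|w_j\|^2=g+O_\prec(N^{-1/2}).
$$

Define

$$
K(s,x)=\frac{g|\omega(s)|^2}{|\omega(s)-x|^2},\qquad\delta=N^{-7/12}.
$$

By (6), $K$ is continuous on $[1,\lambda_+]^2$. By (2) and Stieltjes inversion,

$$
\int\frac{K(y,x)\,d\mu(y)}{s-y}=\frac1{\omega(s)-x}. \tag{A1}
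$$

**Lemma 5.** *Uniformly in $i,j$ and in intervals $A\subset[1,\lambda_+]$ of length $\delta$,*

$$
P_{ij}\prec N^{-1},\qquad\sum_{i:\lambda_i\in A}P_{ij}=\int_AK(s,\gamma_j)\,d\mu(s)+O_\prec(\delta N^{-1/24}). \tag{A2}
$$

*Proof.* We start with the deterministic population $\Gamma$. Let $R_0(s)=(s-I-W\Gamma W^\top)^{-1}$, where $s$ is bounded and $\eta=\operatorname{Im}s\ge N^{-1+\varepsilon}$. Let $R_0^{(j)}$ be the same resolvent with the column $w_j$ removed.

By (7), (8) and interlacing, the spectrum underlying $R_0^{(j)}$ has Kolmogorov distance $O_\prec(1/N)$ from $\mu$. So $N^{-1}\operatorname{tr}R_0^{(j)}=G+O_\prec(1/(N\eta))$. Put $\zeta_j=w_j^\top R_0^{(j)}w_j$. Concentration of Gaussian quadratic forms gives

$$
\Big|\zeta_j-\frac gN\operatorname{tr}R_0^{(j)}\Big|\prec\frac1N\|R_0^{(j)}\|_F\prec\sqrt{\frac{|G|}{N\eta}} .
$$

Since $|G|=1/(g|\omega|)\ge c$, we get $\zeta_j^{-1}=\omega+O_\prec((N\eta)^{-1/2})$. The Sherman–Morrison formula and (6) then yield

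$$
w_j^\top R_0w_j=\frac1{\zeta_j^{-1}-\gamma_j}=\frac1{\omega(s)-\gamma_j}+O_\prec\big((N\eta)^{-1/2}\big). \tag{A3}
$$

A net of polynomial size makes this simultaneous in $s$. In particular, with overwhelming probability,

$$
\|R_0w_j\|^2=\eta^{-1}|\operatorname{Im}w_j^\top R_0w_j|\le C/\eta .
$$

Now put $E=W(\Lambda-\Gamma)W^\top$ and $P_*=\max_{i,j}P_{ij}$. Take $\eta=N^{-1+\varepsilon}$ and $s=\lambda_i+\mathrm i\eta$. Then

$$
R_0^{-1}o_i=\mathrm i\eta\,o_i+Eo_i,\qquad\|Eo_i\|^2\le9P_*\|\lambda-\gamma\|_2^2 .
$$

Applying Cauchy–Schwarz to $B_{ij}=w_j^\top R_0\,R_0^{-1}o_i$ gives

$$
P_*\le C\eta+C\eta^{-1}\|\lambda-\gamma\|_2^2\,P_* .
$$

Proposition 1 and (5) give $\|\lambda-\gamma\|_2^2\prec1/N$. The last term can therefore be absorbed, which proves the first claim.

For the second, take $\eta=N^{-5/8}$ and $R=(s-I-W\Lambda W^\top)^{-1}$. We have $R=R_0+RER_0$ and $\|E\|\prec N^{-2/3}$. Thus $\|Rw_j\|\le2\|R_0w_j\|$, and

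$$
|w_j^\top(R-R_0)w_j|\le C\|E\|/\eta\prec N^{-1/24}.
$$

By (A1) and (A3), the Stieltjes transforms of the measures $\sum_iP_{ij}\delta_{\lambda_i}$ and $K(s,\gamma_j)\,d\mu(s)$ are bounded at height $\eta$, and differ there by $O_\prec(N^{-1/24})$.

Boundedness implies that both measures give mass $O(\eta)$ to each interval of length $\eta$. Poisson smoothing at height $\eta$ therefore changes the mass of $A$ by $O(\eta\log N)$. The smoothed masses differ by $O_\prec(\delta N^{-1/24})$. Since $\eta=\delta N^{-1/24}$, the claim follows. ∎

## Appendix B: Limits of the traces

### 1. Traces of the limiting kernel

Define $(\mathcal Kf)(x)=\int f(s)K(s,x)\,d\mu(s)$ on $L^2(\mu)$. By (6), the kernel is bounded and analytic in $x$ on a fixed complex neighborhood of $[1,\lambda_+]$. Polynomials in $x$ approximate it exponentially fast, so $\mathcal K$ is trace class.

Expand (A1) at infinity, using $1/\omega(s)=g/s+O(s^{-2})$. This shows that $\mathcal K$ sends $x^n$ to $g^{n+1}x^n$ plus terms of lower degree. Hence $\mathcal K$ is triangular in the basis of orthonormal polynomials of $\mu$, with diagonal $g,g^2,\dots$. Since the kernel is continuous,

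$$
\int K(s_1,s_2)\cdots K(s_k,s_1)\,d\mu^{\otimes k}=\operatorname{Tr}\mathcal K^k=\kappa_k. \tag{B1}
$$

### 2. Exchanging nearby columns

Consider a bounded number of disjoint transpositions, each exchanging indices whose eigenvalues differ by at most $\delta$. Let $\pi$ be their product. Permuting the columns of $U$ by $\pi$ preserves $\lambda$ and Haar measure. It replaces $B$ by

$$
B'_{ij}=B_{i\pi(j)}\sqrt{\lambda_{\pi(j)}/\lambda_j}=(1+O(\delta))B_{i\pi(j)} .
$$

We show that it barely changes the density of $\mathbb Q$. Let $\mathcal G_\varepsilon$ be the event

$$
\lambda_1\le L,\qquad\max_{i,j}P_{ij}\le N^{-1+\varepsilon},\qquad\max_j\Big|\sum_iP_{ij}-g\Big|\le N^{-1/2+\varepsilon}.
$$

It holds with overwhelming probability. The union of $\mathcal G_{\varepsilon/2}$ with its image under the exchange is invariant and is contained in $\mathcal G_\varepsilon$. We work on this union.

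Since $\prod_j\lambda_{\pi(j)}/\lambda_j=1$, we have $\sum_j(\lambda_{\pi(j)}/\lambda_j-1)=O(\delta^2)$. Consequently,

$$
\|B'\|_F^2-\|B\|_F^2=\sum_j\Big(\frac{\lambda_{\pi(j)}}{\lambda_j}-1\Big)\sum_iP_{i\pi(j)}=O(\delta^2+\delta N^{-1/2+\varepsilon}).
$$

Next, let $P'_{ij}=B_{ij}'^2$. Every convex combination $P_t$ of $P$ and $P'$ satisfies (12). Thus $(I-P_t)^{-1}$ has nonnegative entries and row sums at most $L$. The matrix $P'-P$ has boundedly many nonzero columns, so

$$
\Big|\frac d{dt}\log\det(I-P_t)\Big|=\big|\operatorname{tr}[(I-P_t)^{-1}(P'-P)]\big|\le CN^{-1+\varepsilon}.
$$

By Lemma 2, the density of $\mathbb Q$ changes by a factor $1+O(N^{-1/12+\varepsilon})$.

Let $\phi(\lambda)\in[0,1]$ vanish unless the exchanged eigenvalues are within $\delta$ of each other. For a monomial of degree $2V$, we conclude that, for every $D$,

$$
\mathbb E\Big[\phi\prod_{e=1}^{2V}B_{i_ej_e}\Big]=\mathbb E\Big[\phi\prod_{e=1}^{2V}B_{i_e\pi(j_e)}\Big]+O(N^{-V-1/13})\,\mathbb E\phi+O(N^{-D}). \tag{B2}
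$$

Here and below, exceptional events are removed by Cauchy–Schwarz, since $\|B\|=\|W\|$ has bounded moments of every order.

### 3. Sums over graphs

For a fixed directed multigraph $H$ on $\{1,\dots,V\}$, with loops allowed, put

$$
S_H=\sum_{i_1,\dots,i_V\text{ distinct}}\ \prod_{(a\to b)\in H}B_{i_ai_b}.
$$

A *doubled cycle* is a directed cycle with each edge taken twice.

**Lemma 6.** *Suppose every vertex of $H$ has in-degree and out-degree two. Uniformly over events $\mathcal E$ depending only on $\lambda$,*

$$
\mathbb E[S_H;\mathcal E]=\mathbb Q(\mathcal E)\,\kappa_H+o(1).
$$

*Here $\kappa_H=\prod_r\kappa_{k_r}$ if $H$ is a disjoint union of doubled cycles of lengths $k_r$, and $\kappa_H=0$ otherwise.*

*Proof.* Partition $[1,\infty)$ into bins of length $\delta$, and let $n_A$ count the eigenvalues in a bin $A$. Call a bin interior if it lies in $[1+N^{-1/30},\lambda_+-N^{-1/30}]$. Proposition 1 gives $n_A=N\mu(A)+O_\prec(1)$. By Theorem 1(a), with overwhelming probability:

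- Every interior bin has $\mu(A)\ge c\delta N^{-1/60}$ and $n_A\ge cN^{2/5}$.
- The other bins together hold $O(N^{1-1/60})$ eigenvalues.
- Every bin holds $O(N^{1-7/24})$ eigenvalues.

Each monomial in $S_H$ is $O_\prec(N^{-V})$. Up to an error $o(1)$, we may therefore keep only tuples whose eigenvalues lie in distinct interior bins $A_1,\dots,A_V$.

For each such tuple, exchange the column $i_b$ with a column $j_b$ in the same bin, and average over the $j_b$. Formally, we apply (B2) with $\phi$ equal to $\prod_bn_{A_b}^{-1}$ times the indicator of $\mathcal E$ and of these bin conditions. The weights $\phi$ sum to at most $N^V$, so the total error is $o(1)$. The monomial is replaced by $\prod_bF_b$, where

$$
F_b=\frac1{n_{A_b}}\sum_{j:\lambda_j\in A_b}B_{i_aj}B_{i_{a'}j}
$$

and $a,a'$ are the sources of the two edges entering $b$. By (A2), $F_b=O_\prec(1/N)$.

Suppose that $a\ne a'$ for some $b$. One of them, say $a$, differs from $b$. With all other indices fixed,

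$$
\sum_{i_a}|F_b|\le\frac{\sqrt N\,\|B\|}{n_{A_b}}\Big(\sum_{j:\lambda_j\in A_b}P_{i_{a'}j}\Big)^{1/2}\prec n_{A_b}^{-1/2}.
$$

The other $V-1$ factors compensate for the other $V-1$ sums. The total is $O_\prec(N^{-1/5})$.

Otherwise, each vertex $b$ has a single predecessor $a(b)$. Since all out-degrees are two, $b\mapsto a(b)$ is a permutation, and $H$ is a union of doubled cycles. For fixed bins, the sum over indices factorizes as

$$
\prod_b\frac1{n_{A_b}}\sum_{\lambda_i\in A_{a(b)}}\ \sum_{\lambda_j\in A_b}P_{ij}=\prod_b\mu(A_{a(b)})\big[K(s_{a(b)},s_b)+o(1)\big],
$$

where $s_b$ is the midpoint of $A_b$. We used (A2), the lower bound on $\mu(A)$, and the uniform continuity of $K$. The sum over bins is a Riemann sum for a product of the integrals (B1). ∎

### 4. Proof of Lemma 3

In the expansions of $p_k$ and $p_k^2$, terms with repeated indices contribute $O_\prec(1/N)$. Lemma 6 gives $\mathbb Ep_k\to\kappa_k$ and $\mathbb Ep_k^2\to\kappa_k^2$, so $p_k\to\kappa_k$ in probability.

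For the $t_k$, the count parallels the one for traces of i.i.d. matrices [14]. Expand $t_{k_1}\cdots t_{k_m}$ over closed walks with $n=\sum_rk_r$ positions in all. Grouping terms by which indices coincide gives a finite sum of the $S_H$. In each graph, a vertex has in-degree and out-degree equal to the number of positions merged into it.

Changing the sign of a column of $U$ preserves $\lambda$ and $\mathbb Q$. So $\mathbb E[S_H;\mathcal E_N]=0$ unless all in-degrees are even, which forces $V\le n/2$. If $V<n/2$, then $S_H=O_\prec(N^{V-n/2})$ is negligible. Only pairings of the positions remain.

A pairing produces doubled cycles exactly when it commutes with the cyclic shift along the walks. Such a pairing does one of two things with each walk of length $k$:

- It matches the walk with another of length $k$, in one of $k$ ways, each contributing $\kappa_k$.
- For even $k$, it matches the walk with its own half-rotation, contributing $\kappa_{k/2}$.

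This is Wick's formula for the independent Gaussian variables $\tau_k$. Lemma 6 thus gives

$$
\mathbb E\Big[\prod_rt_{k_r};\mathcal E_N\Big]=\mathbb Q(\mathcal E_N)\,\mathbb E\prod_r\tau_{k_r}+o(1),
$$

and the method of moments completes the proof. ∎

## Appendix C: Convergence of the empirical distribution

### 1. The almost-sure rate

For $J,J'\in\mathcal L$ with stationary covariances $\Sigma,\Sigma'$,

$$
\Sigma-\Sigma'=\sum_{k\ge0}J^k\big(J\Sigma'J^\top-J'\Sigma'J'^\top\big)(J^\top)^k .
$$

By (14), $\|\Sigma-\Sigma'\|_F\le C\|J-J'\|_F$. By the Hoffman–Wielandt inequality, $d_1(\mu_\Sigma,\mu)$ is therefore $CN^{-1/2}$-Lipschitz on $\mathcal L$. Extend it to all matrices with the same Lipschitz constant.

By Theorem 1(b), the median of the extension is $O(N^{-1+\varepsilon/2})$. By Gaussian concentration, the extension exceeds $N^{-1+\varepsilon}$ with probability at most $Ce^{-cN^{2\varepsilon}}$. By [1], $\mathcal L$ holds for all large $N$ almost surely. The Borel–Cantelli lemma now proves Theorem 1(e). ∎

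### 2. Weights with finite variance

We prove Theorem 3. The operator norm of $J$ need not be bounded, so we control the tail of the series for $\Sigma$ in trace. To do so, we apply the orthogonality argument of [14] to the adjugate instead of the determinant.

Fix $1<r<g^{-1/2}$. Each entry of $\operatorname{adj}(I-wJ)$ is a sum of distinct multilinear monomials in the entries of $J$, and those of degree $n$ have coefficients $\pm w^n$. The number of such monomials is $\binom{N-1}nn!\le N^n$ for a diagonal entry, and $\binom{N-2}{n-1}n!\le nN^{n-1}$ for an off-diagonal entry. They are orthogonal, with second moments $(g/N)^n$. For $|w|=r$, this gives

$$
\mathbb E\|\operatorname{adj}(I-wJ)\|_F^2\le N\sum_{n\ge0}(n+1)(gr^2)^n\le CN .
$$

By (CP), $\min_{|w|\le r}|\chi_N(w)|$ is bounded away from zero in probability. In particular, $J$ has spectral radius below $1/r$ with probability tending to one. On that event, Parseval's identity gives

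$$
\frac1N\sum_{k\ge0}r^{2k}\|J^k\|_F^2=\frac1N\int_0^{2\pi}\frac{\|\operatorname{adj}(I-re^{i\theta}J)\|_F^2}{|\chi_N(re^{i\theta})|^2}\frac{d\theta}{2\pi},
$$

and the right side is tight. Let $\Sigma_n=\sum_{k\le n}J^k(J^\top)^k$. Since $\Sigma\succeq\Sigma_n$, we have $d_1(\mu_\Sigma,\mu_{\Sigma_n})=N^{-1}\operatorname{tr}(\Sigma-\Sigma_n)$. This is at most $r^{-2n}$ times the tight quantity above.

It remains to treat fixed $n$. Given $0<\varepsilon<1$, truncate, center and rescale $\xi$ to obtain a bounded $\xi'$ of mean zero and variance one, with $\mathbb E(\xi-\xi')^2<\varepsilon^2$. Let $J'$ be the corresponding matrix. With probability tending to one, $\|J'\|\le3$ and $\|J-J'\|_F^2\le\varepsilon^2N$.

On this event, $J-J'$ is a matrix of rank at most $\varepsilon N$ plus a matrix of norm at most $\sqrt\varepsilon$. The same holds for $\Sigma_n(J)-\Sigma_n(J')$, up to factors depending only on $n$. The two spectral distributions are thus within $C_n\sqrt\varepsilon$ in the Lévy metric.

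For bounded entries, the standard moment method shows that normalized traces of words in $J'$ and $J'^\top$ converge in probability to the same limits as for Ginibre matrices. Letting $\varepsilon\to0$, we find that $\mu_{\Sigma_n}$ has the same limit as in the Gaussian case. These limits tend to $\mu$ as $n\to\infty$ [1, Appendix A], which proves Theorem 3. ∎
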